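# Calibrating Individualized Treatment Rules with a Dimension-Free Target Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best individualized treatment rule (ITR) in a restricted class depends on the population it is applied to. Mo, Qi and Liu proposed to train a family of distributionally robust ITRs and to choose among them with a small calibrating sample from the target population. We ask how small this sample can be if the chosen rule must compete with the best rule in the whole class on the target. With $p$ covariates and $m$ calibrating subjects, uniform convergence gives regret $\sqrt{p/m}$. We prove that the dimension disappears from this term under logistic selection, for every log-concave covariate distribution and every bounded treatment effect function. With $n$ training subjects, the minimax regret for linear rules is $\sqrt{p/n}+1/\sqrt m$, up to logarithmic factors in $n$ and $m$. No sparsity, smoothness, margin or correct specification of the rule class is assumed, and only the covariate mean of the calibrating sample is used. We also show that $\exp\{\widetilde O(\epsilon^{-2})\}$ candidate rules contain an $\epsilon$-optimal rule for every such target, in any dimension, and that the exponent 2 is sharp. The upper bounds extend to trees with a bounded number of linear splits. If either logistic selection or log-concavity is dropped, the calibrating sample size must grow linearly in $p$.

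## 1 Introduction

Treatment rules used in practice are often required to be simple, such as a linear score or a short tree. The best rule in such a class can be learned from a randomized trial of size $n$ with regret of order $\sqrt{p/n}$, where $p$ is the number of covariates (Kitagawa and Tetenov, 2018). A simple rule necessarily treats some subjects wrongly, and which errors are worth making depends on the covariate distribution. A rule that is optimal for the trial can therefore do badly after deployment, even if the treatment effect at each covariate value is unchanged.

Mo, Qi and Liu (2021a) addressed this problem in two stages. They first compute a distributionally robust ITR (DR-ITR) for each radius of an uncertainty set, and then select the radius on a calibrating sample from the target. In their experiments with shifted normal covariates, 50 calibrating subjects recovered much of the value of the best linear rule for the target. Their regret bound concerns the worst-case value at a fixed radius, as do later bounds for robust policy learning (e.g., Mandal, 2026). Such bounds do not say what calibration can achieve on the actual target.

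Other work uses target covariates to reweight the training data. Uehara, Kato and Yasui (2020) estimate the density ratio. Chu, Lu and Yang (2023) match target moments, which they treat as known. Adil and Błasiok (2025) estimate a target mean under Gaussian or exponential family shifts, with sample sizes at least linear in the dimension. Mo, Qi and Liu (2021b) show that a fixed rule can be evaluated at rate $m^{-1/2}$ from $m$ calibrating subjects. Passing from one rule to all linear rules by uniform convergence costs $\sqrt{p/m}$, and so does estimating a $p$-dimensional selection model. By these arguments, calibration appears to need as many subjects as a new trial.

We show that it needs far fewer. Under logistic selection and log-concave covariates, finding the best linear rule for the target requires, up to logarithms, no more target subjects than evaluating one rule. The rule and the shift each have $p$ free parameters, and the treatment effect may depend arbitrarily on all covariates. When $m\ll p$, the shift cannot be estimated consistently, yet the regret tends to zero. To our knowledge, this is the first dimension-free guarantee for this problem.

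The proof rests on two structural results. First, a list of rules whose length does not depend on $p$ serves all targets. Second, the gradients of the values of *near-optimal* rules, taken with respect to the target mean, form a set whose metric entropy does not depend on $p$. The target mean needs to be estimated only along these gradients.

Several ingredients have precedents. Preparing a short list of decisions is called $K$-adaptability in robust optimization (Hanasusanto, Kuhn and Wiesemann, 2015). Diakonikolas et al. (2021) reduce agnostic learning of halfspaces under a single Gaussian distribution to a subspace whose dimension depends only on the accuracy. They use Hermite expansions, which are unavailable here. Our extraction step is the perceptron argument of Novikoff (1962), used in the spirit of the measure decompositions of Eldan (2018). Our decoupling step is related to concentration results for typical projections (Bobkov, 2003).

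Section 2 sets up the problem, gives two examples and describes the procedure. Section 3 states the upper and lower bounds. Section 4 discusses their scope. All remaining proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The Testing Value Function

The training data are $n$ independent copies of $(X,A,Y)$, with covariates $X\sim P$ in $\mathbb R^p$, treatment $A\in\{\pm1\}$ and outcome $Y$. The conditional treatment effect (CTE) is $C(x)=\mathbb E[Y(1)-Y(-1)\mid X=x]$.

**Assumption 1 (Randomized Trial).** $Y=Y(A)$, treatment is ignorable given $X$, the propensity score $\pi$ is known and positive, and $\Gamma:=AY/\pi(A\mid X)$ satisfies $|\Gamma|\le1$.

For bounded outcomes and strict overlap, the last condition is a choice of units. It gives $\mathbb E(\Gamma\mid X)=C(X)$ and $|C|\le 1$. Nothing else is assumed about $C$.

For $g:\{0,1\}^J\to\mathbb R$ and $z\in\mathbb R^J$, write $g[z]=g(1\{z_1\ge0\},\dots,1\{z_J\ge0\})$. We consider the ITR class
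$$\mathcal D_J=\big\{x\mapsto g[B^\top x+b]:\ B\in\mathbb R^{p\times J},\ b\in\mathbb R^J,\ g:\{0,1\}^J\to\{\pm1\}\big\}.$$
Thus $\mathcal D_1$ consists of the linear rules, and $\mathcal D_J$ contains all trees with $J$ linear splits. Every rule has a representation in which the columns of $B$ are unit vectors.

For a testing covariate distribution $Q$, define
$$\mathcal V(Q,d)=\mathbb E_Q[C(X)d(X)],\qquad \mathrm{Reg}(Q,d)=\sup_{d'\in\mathcal D_J}\mathcal V(Q,d')-\mathcal V(Q,d).$$
The benchmark is the best rule for the target, called the LB-ITR by Mo, Qi and Liu when $J=1$. The calibrating data are $m$ independent covariate vectors from $Q$, independent of the training data, with mean $\bar X$. A procedure must return a rule in $\mathcal D_J$.

### 2.2 Covariate Changes

Fix $2\le k<\infty$ and $c>1$. The power uncertainty set is $\mathcal P_c^k(P)=\{Q\ll P:\|dQ/dP\|_{L^k(P)}\le c\}$.

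**Assumption 2 (Logistic Selection).** The CTE is the same in both populations, $Q\in\mathcal P^k_c(P)$, and for some unknown $\theta\in\mathbb R^p$,
$$dQ/dP=\exp\{\theta^\top x-\Lambda(\theta)\},\qquad \Lambda(\theta)=\log\mathbb E_Pe^{\theta^\top X}.\tag{1}$$

Equation (1) says that membership in the trial, as opposed to the target, follows a logistic regression on $X$. It is the model underlying entropy balancing (Hainmueller, 2012; Chu, Lu and Yang, 2023). For $P=\mathcal N(0,I)$ it gives the mean shifts $\mathcal N(\theta,I)$ with $\|\theta\|^2\le 2\log c/(k-1)$.

**Assumption 3 (Log-Concavity).** $P$ has a log-concave density, $\|\mathbb E_PX\|\le1$, and $I/2\preceq\mathrm{Cov}_P(X)\preceq2I$.

The moment conditions say that the covariates have been roughly standardized. The distribution $P$ is otherwise unknown.

### 2.3 Two Illustrative Examples

The first example shows that the DR-ITRs are not a rich enough set of candidates. Let $P=\mathcal N(0,1)$, and let $C=1$ on $[-1,1.1]$ and $C=-1$ elsewhere. The worst-case value of $d$ is $1-2\sup_{Q\in\mathcal P_c^k(P)}Q(d\ne C)$. This supremum is a strictly increasing function of $P(d\neq C)$ until it reaches one (Hu et al., 2018). So at every radius, either all linear rules tie or the DR-ITR is $\mathrm{sign}(x+1)$. Under $Q=\mathcal N(0.5,1)$, this rule loses $2\{\Phi(-0.6)-\Phi(-1.5)\}>0.4$ against $\mathrm{sign}(1.1-x)$, where $\Phi$ is the standard normal distribution function.

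The second example shows how the dimension can disappear. Let $Q=\mathcal N(\mu,I)$, and suppose that $C$ is known and continuously differentiable. Let $\bar X_1,\bar X_2$ be the means of two calibrating samples of size $m$. With $Z\sim\mathcal N(0,I)$, choose a unit vector $\hat\beta$ and $\hat b\in[-\infty,\infty]$ to maximize
$$\widehat V(\beta,b)=\mathbb E_Z\big[C(\bar X_1+\sqrt{1-1/m}\,Z)\,\mathrm{sign}(\beta^\top Z+b)\big],$$
and return $\hat d(x)=\mathrm{sign}\{\hat\beta^\top(x-\bar X_2)+\hat b\}$.

To analyze this rule, write $\bar X_1=\mu+G\sin\phi$, where $G\sim\mathcal N(0,I)$ and $\sin\phi=m^{-1/2}$. Let $V_0(\beta,b)$ be the value of $\mathrm{sign}\{\beta^\top(x-\mu)+b\}$. Then
$$\sup_{\beta,b}|\widehat V-V_0|\le\mathbb E_Z|C(\mu+Z\cos\phi+G\sin\phi)-C(\mu+Z)|.$$
Along the rotation, position and velocity are independent standard normal vectors. The right side therefore has expectation at most $\phi\sqrt{2/\pi}\,\mathbb E_Q\|\nabla C\|$ (Pisier, 1986). Using $\bar X_2$ for $\mu$ adds $\mathcal N(0,1/m)$ noise to the intercept, and $V_0$ is $\sqrt{2/\pi}$-Lipschitz in $b$. Hence
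$$\mathbb E\,\mathrm{Reg}(Q,\hat d)\le\big(\sqrt{2\pi}\,\mathbb E_Q\|\nabla C\|+2/\pi\big)/\sqrt m .$$

This argument needs a smooth CTE and a shift that is a translation. Assumptions 1–3 provide neither, so the general procedure is built differently.

### 2.4 Candidate Rules and Their Sensitivities

For now fix $P$ satisfying Assumption 3, a function $C$ with $|C|\le1$, and $\rho>0$. Index the distributions of the form (1) by their means $\mu$, and write $Q_\mu$, $\theta(\mu)$, $w_\mu=dQ_\mu/dP$ and $\Sigma_\mu=\mathrm{Cov}_{Q_\mu}(X)$. The set
$$\mathcal M=\{\mu:\mathrm{KL}(Q_\mu\|P)\le\rho\}$$
is bounded and convex (Lemma S1). It covers every target in Assumption 2 once $\rho\ge2\log c$. We write $\mathcal V(\mu,d)$ and $\mathrm{Reg}(\mu,d)$ for the value and regret under $Q_\mu$. The *sensitivity* of a rule is
$$h(\mu,d)=\nabla_\mu\mathcal V(\mu,d)=\Sigma_\mu^{-1}\mathrm{Cov}_{Q_\mu}\{X,\,C(X)d(X)\}.$$

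An *$\epsilon$-menu* is a subset of $\mathcal D_J$ that contains, for each $\mu\in\mathcal M$, a rule with regret at most $\epsilon$. Let $\mathcal D^\circ$ be a smallest one, and put
$$\mathcal H=\{h(\mu,d):\ \mu\in\mathcal M,\ d\in\mathcal D^\circ,\ \mathrm{Reg}(\mu,d)\le4\epsilon\}.$$
Let $R=1+\mathrm{diam}\,\mathcal M$, and let $\mathcal H_0$ be a maximal $\epsilon/(2R)$-separated subset of $\mathcal H$. We measure error in the target mean by the seminorm
$$\|z\|_*=\max_{h\in\mathcal H_0}|h^\top z|.$$

**Lemma 1.** *Let $\mu,\mu'\in\mathcal M$ satisfy $\|\mu-\mu'\|_*\le\epsilon/2$. If $d$ maximizes $\mathcal V(\mu',\cdot)$ over $\mathcal D^\circ$, then $\mathrm{Reg}(\mu,d)\le3\epsilon$.*

### 2.5 Implementation

Since $(P,C)$ is unknown, we replace it by a working model chosen by minimum distance, as in Yatracos (1985). The working model need not be close to $(P,C)$. It only has to agree with the data on a VC class.

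For each training subject draw $S\in\{\pm1\}$ with conditional mean $\Gamma$. The pair $(P,C)$ determines the law of $(X,S)$, which we also denote by $P$. Let $P_n$ be its empirical version. Let $\mathcal A$ consist of the events
$$\{x\in H,\ d(x)=1\}\quad\text{and}\quad\{x\in H,\ d(x)=s\},$$
where $d\in\mathcal D_J$ and $H$ is a halfspace or $\mathbb R^p$. Its VC dimension is $O_J(p)$. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-1/n$,
$$\sup_{E\in\mathcal A}\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le\gamma:=K_J\sqrt{p\log(en)/n}.\tag{2}$$
Among the pairs $(P,C)$ with $P$ as in Assumption 3 and $|C|\le1$, fix a countable family that is dense in total variation. The procedure has two stages.

1. **Training.** Take the first pair $(\widetilde P,\widetilde C)$ in the family with $\sup_{E\in\mathcal A}|P_n(E)^{1/2}-\widetilde P(E)^{1/2}|\le2\gamma$. If there is none, return any rule. Construct $\mathcal M$, $\mathcal D^\circ$ and $\|\cdot\|_*$ for this pair.
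2. **Calibrating.** Choose $\hat\mu\in\mathcal M$ that minimizes $\|\bar X-\mu\|_*$ to within $\epsilon/8$. Return the rule $\hat d\in\mathcal D^\circ$ with the largest working value at $\hat\mu$.

The first stage uses no target data. The second uses only the output of the first and $\bar X$.

## 3 Theoretical Properties

We begin with the two structural results, in the setting of Section 2.4. Here $K$ and $\epsilon_0\in(0,1/3)$ depend only on $(\rho,J)$. We take $0<\epsilon\le\epsilon_0$ and write $L=\log(1/\epsilon)$.

**Proposition 2 (Menu Size).** *There is an $\epsilon$-menu with $\log|\mathcal D^\circ|\le KL^4/\epsilon^2$.*

For comparison, discretizing either the rules or the targets gives a logarithmic size of order $pL$. Let $N(\cdot,\delta)$ denote the Euclidean covering number.

**Proposition 3 (Entropy of Sensitivities).** *For all $\delta\ge\epsilon^2$, $\ \log N(\mathcal H,\delta)\le KL^{11}/\delta^2$.*

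Near-optimality is essential here. If $P=\mathcal N(0,I)$ and $C\equiv1$, the sensitivities of the rules $\mathrm{sign}(\beta^\top x)$ at $\mu=0$ fill a sphere of radius $\sqrt{2/\pi}$ in $\mathbb R^p$.

Proposition 3 implies that $\bar X$ is accurate in $\|\cdot\|_*$ at nearly the rate $m^{-1/2}$, although its Euclidean error is of order $\sqrt{p/m}$. This leads to the main result.

**Theorem 4 (Regret Bound).** *There are constants $\rho,K_0,K$, depending only on $(c,J)$, with the following property. Run the procedure of Section 2.5 with*
$$\epsilon=K_0\left\{\sqrt{\frac pn}\,\log^3(en)+\frac{\log^7(em)}{\sqrt m}\right\}.$$
*Then under Assumptions 1–3, for all $p,n,m\ge1$, we have $\mathbb E\,\mathrm{Reg}(Q,\hat d)\le K\epsilon$.*

The next theorem shows that the rate and the menu size are optimal up to logarithms. It also shows that neither structural assumption can simply be removed.

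**Theorem 5 (Lower Bounds).** *Let $J=1$. There is $\kappa=\kappa(k,c)>0$ such that the following hold.*

*(I) (Regret) Under Assumptions 1–3 with $\pi=1/2$, the minimax expected regret is at least $\kappa\{\min(1,\sqrt{p/n})+m^{-1/2}\}$, even if $P=\mathcal N(0,I)$ is known.*

*(II) (Menu size) For every small $\epsilon$ there are $p$ and $C$ such that, with $P=\mathcal N(0,I)$, any set of linear rules containing an $\epsilon$-optimal rule for each target in Assumption 2 has at least $\exp(\kappa/\epsilon^2)$ elements.*

*(III) (General shifts) Let $P=\mathcal N(0,I)$ and let $Q$ range over all of $\mathcal P_c^k(P)$. For each $p,m$ there is a known $C$ for which the minimax expected regret is at least $\kappa\min(1,\sqrt{p/m})$.*

*(IV) (General covariates) Let $P=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$ and keep Assumption 2. For all large $p$ there is a known $C$ for which the minimax expected regret is at least $\kappa$ whenever $m\le\kappa p$.*

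**Remark 1.** In (III), (IV) and the $m^{-1/2}$ term of (I), the law of the outcome given covariates and treatment is known. These bounds therefore persist when the calibrating sample is itself a randomized trial.

**Remark 2.** If $S$ is a class label, then $\mathrm{Reg}(Q,d)/2$ is the excess misclassification risk. Theorem 4 thus shows that proper agnostic learning of halfspaces under these covariate shifts needs $\widetilde O(p/\epsilon^2)$ labeled source examples and only $\widetilde O(1/\epsilon^2)$ unlabeled target examples.

## 4 Discussion

For the full power uncertainty set, a calibrating sample much smaller than $p$ cannot in general recover the best linear rule, however much training data is available. For logistic selection from a log-concave population, it can. The two-stage design of Mo, Qi and Liu is then nearly minimax optimal, provided that the path of DR-ITRs is replaced by a richer menu and the selection step by the one in Section 2.5.

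The results concern sample sizes. We do not claim that the procedure is computationally efficient. The logarithmic factors have not been optimized and are too large to certify a particular small value of $m$. Their sharp powers remain open, as do extensions to discrete covariates and to estimated propensity scores.

## Supplementary Material

In Sections S.1–S.4, $K$ denotes a constant depending only on $(\rho,J)$, whose value may change between occurrences. It never depends on $p$, $P$ or $C$. Matrices carry the Frobenius norm. We use symmetrization, contraction and Khintchine's inequality in their standard forms (Ledoux and Talagrand, 1991).

### S.1 Preliminaries

We use three published facts, in which $K_*$ is a universal constant.

**(F1)** Linear images of log-concave laws are log-concave. A real log-concave variable $Z$ has a log-concave survival function and a density bounded by $1/\mathrm{sd}(Z)$, and it satisfies $\mathbb E\exp\{|Z|/(K_*\mathbb E|Z|)\}\le2$ (Lovász and Vempala, 2007; Brazitikos et al., 2014).

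**(F2)** If $X$ is log-concave in $\mathbb R^N$ with covariance at most $2I$, and $f$ is 1-Lipschitz, then
$$\Pr\{|f(X)-\mathbb Ef(X)|\ge t\}\le K_*\exp\{-t/(K_*\sqrt{\log(eN)})\}.$$
This combines the Poincaré inequality of Klartag (2023, Theorem 1.2) with Gromov and Milman (1983).

**(F3)** If $P$ has a density and $\{\Lambda<\infty\}$ is open, then $\nabla\Lambda$ is a diffeomorphism from this set onto the interior of the convex support of $P$ (Brown, 1986, Theorem 3.6).

**Lemma S1.** *The set $\mathcal M$ is convex. For $\mu\in\mathcal M$, unit vectors $u$ and rules $d$:*

*(a) $\|\mu\|,\ \|\theta(\mu)\|,\ \|h(\mu,d)\|\le K$, and $K^{-1}I\preceq\Sigma_\mu\preceq KI$.*

*(b) Under $Q_\mu$, the variable $u^\top X$ has density at most $K$, and $\mathbb E e^{|u^\top X|/K}\le2$.*

*(c) $\mathbb E_Pw_\mu^{1+\alpha}\le2$ for some $\alpha=\alpha(\rho)\in(0,1]$.*

*(d) Let $\bar Q$ be a mixture of the $Q_\mu$, and let $\Pi$ be an orthogonal projection of rank at most $N$. If $\|\Pi(x-y)\|\ge D$ for all $x\in E$ and $y\in E'$, then*
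$$\min\{\bar Q(E),\bar Q(E')\}\le K\exp\{-D/(K\sqrt{\log(eN)})\}.$$

*Proof.* Each distribution of the form (1) is log-concave and so has exponential moments. Hence $\{\Lambda<\infty\}$ is open and (F3) applies. Since $\mathrm{KL}(Q_\mu\|P)$ is the convex conjugate of $\Lambda$ at $\mu$, the set $\mathcal M$ is convex.

We use the entropy inequality $\mathbb E_{Q_\mu}f\le\rho+\log\mathbb E_Pe^f$ twice. With $f=|u^\top X|/K$, it gives $\mathbb E_{Q_\mu}|u^\top X|\le K$. By (F1), this yields the exponential moment in (b) and the upper bounds on $\mu$ and $\Sigma_\mu$.

Next let $s^2=u^\top\Sigma_\mu u$ and $E=\{|u^\top(X-\mu)|\le2s\}$. Then $Q_\mu(E)\ge3/4$ and $P(E)\le4\sqrt2\,s$. Taking $f=1_E\log\{1/P(E)\}$ gives $\frac34\log\{1/P(E)\}\le\rho+\log2$. Thus $s\ge1/K$, which also bounds the density and $h$.

Because $w\log w\ge-1/e$, we have $\mathbb E_{Q_\mu}|\log w_\mu|\le\rho+1$. The function $\log w_\mu$ is affine, so (F1) gives $\mathbb E_{Q_\mu}e^{\alpha|\log w_\mu|}\le2$. This proves (c). It also bounds $\mathrm{Var}_{Q_\mu}(\log w_\mu)=\theta^\top\Sigma_\mu\theta$, and hence $\theta$.

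Finally, (c) and Hölder's inequality give $\bar Q(\cdot)\le2P(\cdot)^{\alpha/(1+\alpha)}$. Part (d) follows by applying (F2) to the distance from $\Pi X$ to $\Pi E$. ∎

*Proof of Lemma 1.* Every $h\in\mathcal H$ is within $\epsilon/(2R)$ of $\mathcal H_0$, so $|h^\top(\mu-\mu')|\le\epsilon$. Put $\mu_s=\mu'+s(\mu-\mu')$ and $\Psi(s)=\max_{d'\in\mathcal D^\circ}\mathcal V(\mu_s,d')$. The function $\Psi$ is Lipschitz, and almost everywhere its derivative equals that of a maximizing rule. Such a rule has regret at most $\epsilon$, so $|\Psi'|\le\epsilon$.

Suppose $\mathrm{Reg}(\mu_s,d)\le4\epsilon$ on $[0,s_1]$, where $s_1\le1$. On this interval $\mathcal V(\mu_s,d)$ also has derivative at most $\epsilon$ in absolute value. Since $\Psi(0)=\mathcal V(\mu_0,d)$,
$$\mathrm{Reg}(\mu_{s_1},d)\le\epsilon+\Psi(s_1)-\mathcal V(\mu_{s_1},d)\le3\epsilon.$$
The regret is continuous in $s$ and is at most $\epsilon$ at $s=0$. It therefore never reaches $4\epsilon$, and the display holds at $s_1=1$. ∎

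### S.2 Extraction and Decoupling

Call a random vector $Z$ *$(\sigma,\eta)$-spread* if $\Pr(|e^\top Z|>\sigma)\le\eta$ for every fixed vector $e$ with $\|e\|\le1$.

**Lemma S2 (Extraction).** *Let $\|Z\|\le R_0$ on a finite probability space, and let $\sigma>0$ and $0<\eta<1$. There are a vector $z$ and an event of probability at least $(\eta/2)^{R_0^2/\sigma^2}$, conditionally on which $Z-z$ is $(\sigma,\eta)$-spread and has norm at most $R_0$.*

*Proof.* Start with $z=0$ and the whole space. If $Z-z$ is not spread on the current event, some unit vector $e$ satisfies $e^\top(Z-z)>\sigma$ with conditional probability above $\eta/2$. Restrict to this smaller event and replace $z$ by $z+\sigma e$. At every remaining point, $\|Z-z\|^2$ falls by at least $\sigma^2$. So there are at most $R_0^2/\sigma^2$ steps. ∎

The next lemma is the main tool. It shows that the spread part of a random rule acts like a random intercept independent of the covariates, even when the rule is correlated with the shift.

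Let $\omega\sim\nu$ range over a finite set. Each $\omega$ carries a mean $\mu\in\mathcal M$, a matrix $B$ with $J$ unit columns, and vectors $b\in\mathbb R^J$ and $v\in\mathbb R^p$. Given $\omega$, draw $X\sim Q_\mu$, and let $\bar Q$ be the marginal law of $X$. Let $X'\sim\bar Q$ be independent of $(\omega,X)$. For fixed $\bar\theta$ and $\bar B$, put
$$Z=(\theta(\mu)-\bar\theta,\ B-\bar B,\ v),\qquad T=(B-\bar B)^\top X+b,\qquad U=v^\top(X-\mu).$$
We view $Z$ as a vector made of $J+2$ blocks in $\mathbb R^p$.

**Lemma S3 (Decoupling).** *Let $a=2+4/\alpha$ and $0<\sigma<1/3$. Suppose that $\|Z\|\le R_0$, where $R_0$ depends only on $(\rho,J)$, and that $Z$ is $(\sigma,\sigma^a)$-spread. Let $f,\psi,g$ take values in $[-1,1]$, with $f$ measurable and $\psi$ 1-Lipschitz. Then*
$$\Big|\mathbb E\big\{f(X)\psi(U)g[\bar B^\top X+T]\big\}-\mathbb E\big\{f(X')\psi(U)g[\bar B^\top X'+T]\big\}\Big|\le\Delta(\sigma):=K\sigma\log^{3/2}(1/\sigma).$$

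*Proof.* We may assume that $\sigma$ is small. Split $\psi$ into its positive and negative parts, and expand $g$ as a multilinear polynomial. By linearity, we may assume that $0\le\psi\le1$ and that $g$ is a monomial. In particular, $g[\cdot]$ is nondecreasing in each coordinate. Set $W=\sigma^{-4/\alpha}$, so that $\sigma^a=\sigma^2/W$.

*Step 1: reduction of the dimension.* Let $\nu_N$ be the empirical law of $N=\lceil\sigma^{-2a-2}\rceil$ independent draws from $\nu$. Symmetrization and contraction, applied to the function $s\mapsto\min\{1,(|s|/\sigma-1)_+\}$, give
$$\mathbb E\sup_{\|e\|\le1}\nu_N(|e^\top Z|>2\sigma)\le\sigma^a+\frac{KR_0}{\sigma\sqrt N}\le K\sigma^a .$$
So with probability at least $1-K\sigma$, the vector $Z$ is $(2\sigma,\sigma/W)$-spread under $\nu_N$.

The first expectation in the lemma is linear in $\nu$. The second integrates a kernel bounded by one against $\nu\otimes\nu$. Replacing $\nu$ by $\nu_N$ and averaging leaves the first unchanged and changes the second by at most $2/N$. At a cost of $K\sigma$, we may thus assume that $\nu$ has at most $N$ atoms and that $Z$ is $(2\sigma,\sigma/W)$-spread.

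Let $\Pi$ project onto the span of all blocks of all values of $Z$. Its rank is at most $(J+2)N$. By Lemma S1(d), there is $D=K\log^{3/2}(1/\sigma)\ge1$ such that
$$\min\{\bar Q(E),\bar Q(E')\}\le\sigma^{2J+2}\quad\text{whenever }\mathrm{dist}(\Pi E,\Pi E')\ge D.\tag{S1}$$

*Step 2: stability of the conditional law.* Put $\bar w=\mathbb E_\nu w_\mu$. The law of $\omega$ given $X=x$ is $\nu_x(\omega)=\nu(\omega)w_\mu(x)/\bar w(x)$. By Lemma S1(c),
$$\Pr\{w_\mu(X)>W\bar w(X)\}\le\Pr\{w_\mu(X)>W^{1/2}\}+\bar Q(\bar w<W^{-1/2})\le2W^{-\alpha/2}+W^{-1/2}\le3\sigma^2.$$
Call $x$ *good* if $\nu_x\{w_\mu(x)>W\bar w(x)\}\le\sigma$. Then $X$ is good with probability at least $1-3\sigma$. For good $x$ we have $\nu_x(\cdot)\le\sigma+W\nu(\cdot)$.

For $t\in\mathbb R^J$ define
$$F(x,t)=\sum_\omega\nu_x(\omega)\,\psi\{v^\top(x-\mu)\}\,g[t+(B-\bar B)^\top x+b]\in[0,1].$$
This function is nondecreasing in $t$. Below, a scalar added to $t$ is added to every coordinate.

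Let $x,y$ be good with $\|\Pi(x-y)\|\le D$. Let $\Omega_0$ be the set of $\omega$ for which each block of $Z$ has inner product at most $2\sigma D$ in absolute value with $x-y$. Then $\nu(\Omega_0^c)\le(J+2)\sigma/W$, so both $\nu_x$ and $\nu_y$ give $\Omega_0^c$ mass at most $(J+3)\sigma$.

As a function of $\omega$, the ratio $\nu_y/\nu_x$ is proportional to $\exp\{(\theta(\mu)-\bar\theta)^\top(y-x)\}$. After conditioning both laws on $\Omega_0$, the ratio is therefore at least $e^{-4\sigma D}$. It follows that
$$\mathrm{TV}(\nu_x,\nu_y)\le2(J+3)\sigma+4\sigma D.$$
On $\Omega_0$, replacing $x$ by $y$ moves the argument of $\psi$, and each coordinate of the argument of $g$, by at most $2\sigma D$. With $\delta=(3J+15)\sigma D$, we conclude that
$$F(y,t-\delta)\le F(x,t)+\delta\qquad\text{for all }t.\tag{S2}$$

*Step 3: concentration.* Take $t\in\delta\mathbb Z^J$ with $\|t\|_\infty\le2/\sigma$, and $\ell\in\delta\mathbb Z\cap[0,2]$. By (S2), the two sets
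$$\{x\text{ good}:F(x,t)\le\ell\},\qquad\{y\text{ good}:F(y,t-\delta)>\ell+\delta\}$$
satisfy the distance condition in (S1). So the probability that $X$ lies in one and $X'$ in the other is at most $2\sigma^{2J+2}$. There are at most $K\sigma^{-2J-1}$ pairs $(t,\ell)$.

Hence, with probability at least $1-K\sigma$, we have $F(X',t-\delta)\le F(X,t)+2\delta$ at all grid points $t$, and the same with $X$ and $X'$ interchanged. Rounding to the grid gives, simultaneously for all $s$ with $\|s\|_\infty\le1/\sigma$,
$$F(X,s-2\delta)-2\delta\le F(X',s)\le F(X,s+2\delta)+2\delta .$$
Take $s=\bar B^\top X$. Since $\|\bar B\|\le K$, the bound $\|s\|_\infty\le1/\sigma$ fails with probability at most $K\sigma$. By monotonicity and Lemma S1(b),
$$\begin{aligned}\mathbb E|F(X,s)-F(X',s)|&\le\mathbb E\{F(X,s+2\delta)-F(X,s-2\delta)\}+K\delta\\&\le\Pr\Big\{\min_j|(B^\top X+b)_j|\le2\delta\Big\}+K\delta\le K\delta.\end{aligned}$$
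The first expectation in the lemma equals $\mathbb E\{f(X)F(X,s)\}$. By exchangeability of $X$ and $X'$, the second equals $\mathbb E\{f(X)F(X',s)\}$. ∎

We record one consequence. Suppose the rules $d_\omega(x)=g[B^\top x+b]$ share the same $g$. Define
$$d^{\,t}(x)=g[\bar B^\top x+t],\qquad r(t)=\mathbb E_\nu\mathrm{Reg}(\mu,d^{\,t}),\qquad \bar V=\mathbb E_\nu\sup_d\mathcal V(\mu,d).$$
Since $d^{\,t}\in\mathcal D_J$, we have $r(t)\geq0$. Lemma S3 with $f=C$ and $\psi=1$ gives the inequality in
$$\mathcal V(\bar Q,d^{\,t})=\bar V-r(t),\qquad\mathbb E\,r(T)\le\mathbb E_\nu\mathrm{Reg}(\mu,d_\omega)+\Delta(\sigma).\tag{S3}$$

### S.3 Proof of Proposition 2

By Lemma S1(a), $\mathrm{Reg}(\cdot,d)$ is $K$-Lipschitz on $\mathcal M$, uniformly in $d$. It is therefore enough to attain regret $\epsilon/2$ on a sufficiently fine finite net $\mathcal M_0\subset\mathcal M$. For each $\mu\in\mathcal M_0$, fix a rule $g[B^\top x+b]$ with regret at most $\epsilon/16$. Put $\sigma=\epsilon/(K_1L^{3/2})$, with $K_1$ so large that $\Delta(\sigma)\le\epsilon/16$.

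Let $\nu_0$ be any distribution on $\mathcal M_0$. Condition on the most probable $g$, and then apply Lemma S2 to $(\theta(\mu),B)$ with $\eta=\sigma^a$. The resulting event has $\nu_0$-probability at least $2\tau$, where $\tau=\exp(-KL^4/\epsilon^2)$.

Apply (S3) to the conditional law $\nu$, with $v=0$. It gives a $t$ with $r(t)\le\epsilon/8$. By Markov's inequality,
$$\nu_0\{\mu:\mathrm{Reg}(\mu,d^{\,t})\le\epsilon/4\}\ge\tau.$$
This holds for every $\nu_0$, and $\mathcal M_0$ has finitely many subsets. The minimax theorem for finite games thus provides a finitely supported law $\lambda$ on $\mathcal D_J$ such that
$$\lambda\{d:\mathrm{Reg}(\mu,d)\le\epsilon/4\}\ge\tau\qquad\text{for every }\mu\in\mathcal M_0 .$$

It remains to sample a menu from $\lambda$. A union bound over $\mathcal M_0$ would bring back the dimension, so we use a Rademacher bound. Draw $d_1,\dots,d_N$ independently from $\lambda$. Let $\phi$ equal one up to $\epsilon/4$, equal zero from $\epsilon/2$ on, and be linear in between. With independent random signs $\xi_i$ and $q=1+1/\alpha$,
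$$\begin{aligned}\mathbb E\max_{\mu\in\mathcal M_0}\Big[\mathbb E_\lambda\phi\{\mathrm{Reg}(\mu,d)\}-\frac1N\sum_i\phi\{\mathrm{Reg}(\mu,d_i)\}\Big]&\le\frac K{\epsilon N}\,\mathbb E\max_{\mu\in\mathcal M_0}\Big|\sum_i\xi_i\mathrm{Reg}(\mu,d_i)\Big|\\&\le\frac K{\epsilon N}\,\mathbb E\Big\{\Big|\sum_i\xi_i\Big|+2\Big\|\sum_i\xi_id_i\Big\|_{L^q(P)}\Big\}\\&\le\frac K{\epsilon\sqrt N}.\end{aligned}$$
The first step is symmetrization and contraction. The second is Hölder's inequality with Lemma S1(c), and the third is Khintchine's inequality.

For $N=\lceil\{2K/(\epsilon\tau)\}^2\rceil$, some realization satisfies $\sum_i\phi\{\mathrm{Reg}(\mu,d_i)\}>0$ for all $\mu\in\mathcal M_0$. This realization is the required menu. ∎

### S.4 Proof of Proposition 3

Let $\mathcal G_\epsilon=\{h(\mu,d):\mu\in\mathcal M,\ d\in\mathcal D_J,\ \mathrm{Reg}(\mu,d)\le4\epsilon\}$, which contains $\mathcal H$. We first show that, for a large constant $K_2$,
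$$\log N(\mathcal G_\epsilon,\delta)\le KL^8/\delta^2\qquad\text{for }\delta\ge K_2\epsilon L^{7/2}.\tag{S4}$$

*Step 1: a local packing.* Since $\mathcal G_\epsilon$ is bounded, we may assume $\delta\le K$. Put $\sigma=\delta/(K_2L^{7/2})\in[\epsilon,1/3)$. Suppose that $N$ points $h(\mu,d)\in\mathcal G_\epsilon$ lie in a ball with center $h_0$ and radius $2\delta$, and are pairwise more than $\delta$ apart. Give them the uniform distribution.

Condition on the most frequent $g$, and apply Lemma S2 to $(\theta(\mu),B,(h-h_0)/\delta)$ with $\eta=\sigma^a$. We obtain a subset containing at least a fraction $\exp(-KL/\sigma^2)$ of the points. Its uniform law $\nu$ satisfies the conditions of Lemma S3 with $v=(h-\bar h)/\delta$, for a fixed vector $\bar h$ with $\|\bar h\|\le K$. We will show that this subset is a single point.

*Step 2: the sensitivities in the subset are close.* By the definition of $h$, and since $\mathbb E(U\mid\omega)=0$,
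$$\delta\,\mathbb E_\nu(v^\top\Sigma_\mu v)=\mathbb E\{UC(X)d_\omega(X)\}-\mathbb E(U\,\bar h^\top X).\tag{S5}$$
Let $\widetilde U$ and $\tilde f(X)$ be $U$ and $\bar h^\top X$ clipped to $[-M,M]$, where $M=KL\geq1$. By Lemma S1(b), the constant can be chosen so that both clipping errors have $L^2$ norm at most $\sigma$. Then $|\mathbb E\widetilde U|\le\sigma$, and clipping changes the right side of (S5) by at most $K\sigma$.

For the first term, Lemma S3 and (S3) give
$$\begin{aligned}|\mathbb E\{\widetilde UC(X)d_\omega(X)\}|&\le|\mathbb E[\widetilde U\{\bar V-r(T)\}]|+M\Delta(\sigma)\\&\le\sigma+M\{4\epsilon+\Delta(\sigma)\}+M\Delta(\sigma).\end{aligned}$$
This is where near-optimality enters: $r(T)$ is nonnegative and has a small mean, so its product with $\widetilde U$ has a small mean too.

For the second term, Lemma S3 with $g\equiv1$ gives
$$|\mathbb E\{\widetilde U\tilde f(X)\}|\le M\sigma+M^2\Delta(\sigma).$$
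Since $\Sigma_\mu\succeq I/K$, equation (S5) now yields
$$\mathbb E_\nu\|v\|^2\le K\sigma L^{7/2}/\delta=K/K_2,$$
where this $K$ does not depend on $K_2$. Choose $K_2$ so that the right side is below $1/8$.

The values of $v$ are pairwise more than one apart, so at most one of them has norm at most $1/2$. If the subset had two or more points, we would have $\mathbb E_\nu\|v\|^2\ge1/8$. So it has one point, and $\log N\le KL/\sigma^2\le KL^8/\delta^2$. Consequently
$$\log N(\mathcal G_\epsilon,\delta)\le\log N(\mathcal G_\epsilon,2\delta)+KL^8/\delta^2.$$
Iterating this inequality proves (S4).

*Step 3: fine scales.* Fix a rule $d$ and consider the auxiliary CTE $C'=(1+Cd)/2\in[0,1]$. For $C'$, the constant rule $+1$ has zero regret at every $\mu$, and its sensitivity is $h(\mu,d)/2$. Apply (S4) to $C'$, with $\epsilon^3$ in place of $\epsilon$. For small $\epsilon_0$ this gives
$$\log N(\{h(\mu,d):\mu\in\mathcal M\},\delta)\le KL^8/\delta^2\qquad\text{for }\delta\ge\epsilon^2.$$
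For $\epsilon^2\le\delta<K_2\epsilon L^{7/2}$, take the union over $d\in\mathcal D^\circ$. Proposition 2 gives
$$\log N(\mathcal H,\delta)\le KL^4/\epsilon^2+KL^8/\delta^2\le KL^{11}/\delta^2.$$
Larger values of $\delta$ are covered by (S4). ∎

### S.5 Proof of Theorem 4

From here on, $K$ depends only on $(c,J)$. Write $w=dQ/dP$. On the event (2), a working model exists because the countable family is dense. It satisfies
$$|P(E)^{1/2}-\widetilde P(E)^{1/2}|\le3\gamma,\qquad|P(E)-\widetilde P(E)|\le6\gamma P(E)^{1/2}+9\gamma^2\qquad(E\in\mathcal A).\tag{S6}$$

**Lemma S4.** *There are $\gamma_0>0$ and $\rho\ge2\log c$, depending only on $c$, with the following property. If (S6) holds and $\gamma\le\gamma_0$, then $d\widetilde Q\propto w\,d\widetilde P$ defines a probability distribution with $\mathrm{KL}(\widetilde Q\|\widetilde P)\le\rho$, and*
$$\|\mathbb E_QX-\mathbb E_{\widetilde Q}X\|+\sup_{d\in\mathcal D_J}|\mathbb E_Q(Cd)-\mathbb E_{\widetilde Q}(\widetilde Cd)|\le K\gamma\log^2(1/\gamma).$$

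*Proof.* Since $\mathbb E_Pw^2\le c^2$, we have $P(w>t)\le c^2/t^2$. The Paley–Zygmund inequality gives $P(w>1/2)\ge1/(4c^2)$. The sets $\{w>t\}$ are halfspaces or trivial. For small $\gamma$, (S6) therefore gives
$$\widetilde P(w>1/2)\ge1/(16c^2),\qquad\widetilde P(w>t)\le16c^2/t^2\quad(t\le1/\gamma).$$
By (F1), the function $s\mapsto\log\widetilde P(\log w>s)$ is concave. For small $\gamma$, its chord between $-\log2$ and $\log(1/\gamma)$ has slope at most $-3/2$. Hence
$$\widetilde P(w>t)\le16c^2\gamma^2(\gamma t)^{-3/2}\qquad(t\ge1/\gamma).$$
In particular, $\widetilde P(w>t)\le16c^2t^{-3/2}$ for all $t\geq 1$. So $\mathbb E_{\widetilde P}w^{5/4}$ is bounded in terms of $c$.

Let $E$ be $\{d(x)=1\}$ or $\{d(x)=s\}$. Integrate (S6) for $E\cap\{w>t\}$ over $t\le1/\gamma$, and use the tail bounds for larger $t$. This gives
$$|\mathbb E_P(w1_E)-\mathbb E_{\widetilde P}(w1_E)|\le\int_0^{1/\gamma}\{6\gamma\min(1,c/t)+9\gamma^2\}\,dt+K\gamma\le K\gamma\log(1/\gamma).$$
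Taking $E$ to be the whole space shows that $\mathbb E_{\widetilde P}w=1+O\{\gamma\log(1/\gamma)\}$. Together with the moment bound, this bounds the KL divergence. It also gives $|Q(E)-\widetilde Q(E)|\le K\gamma\log(1/\gamma)$.

The values are $2Q\{d(X)=S\}-1$ and $2\widetilde Q\{d(X)=S\}-1$, so they are close as claimed. For each unit vector $u$, the distribution functions of $u^\top X$ under $Q$ and $\widetilde Q$ differ by at most $K\gamma\log(1/\gamma)$. Both have exponential tails, by Lemma S1(b). Integrating their difference, separately inside and outside an interval of length $K\log(1/\gamma)$, bounds the difference of the means. ∎

Take $\rho$ from Lemma S4. Regret is at most 2, so we may assume that $\epsilon$ is below any fixed constant depending on $(c,J)$. For large $K_0$ we then have $\gamma\le\epsilon\le\gamma_0$ and $L\le\log m$. Condition on training data satisfying (2). All objects from Section 2.4 now refer to the working model.

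Put $\zeta=\bar X-\mathbb E_QX$. By Lemma S1(b) and Bernstein's inequality, every fixed vector $z$ satisfies
$$\Pr\big\{|z^\top\zeta|>K\|z\|(\sqrt{t/m}+t/m)\big\}\le2e^{-t}.\tag{S7}$$

We chain over $\mathcal H_0$. For $j\ge0$ let $\delta_j=2^j\epsilon/(2R)$, and for $j\geq1$ let $\mathcal H_j$ be a maximal $\delta_j$-separated subset of $\mathcal H$. Stop at the first $j\ge1$ with $\delta_j\ge\sup_{h\in\mathcal H}\|h\|$, and use $\{0\}$ at that level. There are at most $KL$ levels.

Link each point of $\mathcal H_j$ to a nearest point of the next level. The links have length at most $2\delta_j$. By Proposition 3, there are at most $\exp(KL^{11}/\delta_j^2)$ of them. Apply (S7) to each link, with $t$ a sufficiently large multiple of $L^{11}/\delta_j^2$. With probability at least $1-\epsilon$,
$$\|\zeta\|_*\le K\sum_j\Big(\frac{L^{11/2}}{\sqrt m}+\frac{L^{11}}{\delta_jm}\Big)\le K\Big(\frac{L^{13/2}}{\sqrt m}+\frac{L^{11}}{\epsilon m}\Big)\le\frac{K\epsilon}{K_0}.$$

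By Lemma S4, the mean $\tilde\mu=\mathbb E_{\widetilde Q}X$ lies in $\mathcal M$ and is within Euclidean distance $K\epsilon/K_0$ of $\mathbb E_QX$. Also $\|\cdot\|_*\le K\|\cdot\|$. For large $K_0$ we obtain $\|\bar X-\tilde\mu\|_*\le\epsilon/8$, and hence $\|\hat\mu-\tilde\mu\|_*\le3\epsilon/8$.

Lemma 1 bounds the working regret of $\hat d$ at $\tilde\mu$ by $3\epsilon$. Lemma S4 then gives $\mathrm{Reg}(Q,\hat d)\le4\epsilon$. The exceptional events have total probability at most $1/n+\epsilon\le2\epsilon$, and on them the regret is at most 2. ∎

### S.6 Proof of Theorem 5

In this section $\kappa>0$ depends only on $(k,c)$ and may decrease between occurrences. Any $C$ with $|C|\le 1$ is realized by $\pi=1/2$ and $Y(a)=aS/2$, where $S\in\{\pm1\}$ has conditional mean $C(X)$. Put $t_0=\min\{1/2,\sqrt{2\log c/(k-1)}\}$.

A spherical cap $\{v:u^\top v\ge1/2\}$ has normalized measure at most $e^{-p/8}$ (Ball, 1997, Lemma 2.2). So there is a set $\mathcal U$ of at least $\max(2,e^{p/8})$ unit vectors with pairwise inner products at most $1/2$. Under $\mathcal N(0,I)$, the rules $d_v(x)=\mathrm{sign}(v^\top x)$, $v\in\mathcal U$, disagree pairwise with probability at least $1/3$.

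We use Fano's inequality in the form of Birgé (2005). If laws indexed by $\mathcal U$ have pairwise KL divergences at most $\frac12\log|\mathcal U|$, then every estimator of the index errs with probability at least $1/10$ under one of them.

**Part (I).** Take $Q=P=\mathcal N(0,I)$ and $C=\eta d_v$, with $v\in\mathcal U$ and $\eta=\kappa\min(1,\sqrt{p/n})\le1/2$. The data laws have pairwise divergences $O(n\eta^2)$, and $\mathrm{Reg}(Q,d)=2\eta P(d\ne d_v)$. Estimate $v$ by the rule $d_v$ nearest to the output. Whenever this estimate is wrong, the regret is at least $\eta/3$. Fano's inequality gives the first term.

For the second term, let $C=1$ on $\{|x_1|\le1\}$ and $C=-1$ elsewhere. Let $Q_\pm=\mathcal N(\pm te_1,I)$ with $t=t_0/\sqrt m$. Put $q_+=\Phi(t-1)$ and $q_-=\Phi(-t-1)$. Under either target, some linear rule disagrees with $C$ with probability $q_-$.

Under $(Q_++Q_-)/2$, the coordinate $X_1$ is independent of the others. Each of the regions $x_1<-1$, $|x_1|\le1$ and $x_1>1$ has mass at least $(q_++q_-)/2$. Given the other coordinates, a linear rule is monotone in $x_1$, so it is wrong on one entire region. The two regrets of any linear rule therefore have average at least $q_+-q_-\ge\kappa t$. The calibrating laws have divergence $2mt^2\le1/2$, so Le Cam's two-point method gives the second term.

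**Part (II).** Let $Q=\mathcal N(t_0v,I)$ with $\|v\|=1$, and put $\lambda=p^{-1/2}$. The number
$$\chi=\mathbb E_Qe^{i\lambda\|X\|^2}=(1-2i\lambda)^{-p/2}\exp\{i\lambda t_0^2/(1-2i\lambda)\}$$
does not depend on $v$, and $|\chi|\to e^{-1}$ as $p\to\infty$. Define $C(x)=\sin(\lambda\|x\|^2-\arg\chi)$.

For a unit vector $\beta$, write $\beta^\top X=Z+s$, where $s=t_0\beta^\top v$ and $Z\sim\mathcal N(0,1)$. The component of $X$ orthogonal to $\beta$ is independent of $Z$. Therefore
$$\mathbb E(C\mid Z)=|\chi|\,\mathrm{Im}\frac{e^{i\lambda(Z+s)^2}}{\mathbb Ee^{i\lambda(Z+s)^2}}=|\chi|\lambda(Z^2-1+2sZ)+O\{\lambda^2(1+Z^4)\}.$$
Every linear rule with direction $\beta$ has the form $\mathrm{sign}(Z-z)$ for some $z\in[-\infty,\infty]$. Uniformly in $\beta$ and $z$, its value is
$$2|\chi|\lambda(z+2s)\Phi'(z)+O(\lambda^2).$$
The supremum of $(z+2s)\Phi'(z)$ over $z$ is positive and is attained at a finite point. It is therefore strictly increasing in $s$.

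For large $p$, it follows that a rule has regret above $\kappa/\sqrt p$ unless $\beta^\top v\ge1/2$. By the cap bound, serving all $v$ requires at least $e^{p/8}$ rules. Take $p=\lfloor\kappa^2/\epsilon^2\rfloor$.

**Part (III).** Let $\eta=\kappa\min(1,\sqrt{p/m})\le\min(c-1,1/2)$, and let $C(x)=\mathrm{sign}\cos(Nx_1)$. Conditioning on the other coordinates reduces a linear rule to a threshold in $x_1$. So $\sup_{d\in\mathcal D_1}|\mathbb E_P(Cd)|\to0$ as $N\to\infty$. Choose $N$ so that this supremum is at most $\eta/12$.

Since $C$ is even and $d_v$ is odd, $dQ_v/dP=1+\eta Cd_v$ defines a member of $\mathcal P_c^k(P)$. Moreover,
$$\mathcal V(Q_v,d)=\mathbb E_P(Cd)+\eta\{1-2P(d\ne d_v)\}.$$
The regret is thus at least $\eta/6$ whenever $P(d\ne d_v)\ge1/6$. The calibrating laws have pairwise divergences $O(m\eta^2)$, and Fano's inequality applies as in Part (I).

**Part (IV).** Take $\theta=tv$, with $v\in\mathcal U$ and $t^2=(\log c)/k$. Then $\mathbb E_Pw^k\le e^{k^2t^2}=c^k$, and
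$$Q=\pi_1\mathcal N(\theta,I)+\pi_2\mathcal N(2\theta,2I),\qquad\pi_2/\pi_1=e^{t^2/2}.$$
Let $C=\pi_1$ on $\{\|x\|^2>3p/2\}$ and $C=-\pi_2$ elsewhere. As $p\to\infty$, this event identifies the mixture component with probability tending to one.

Consider $d(x)=\mathrm{sign}(\beta^\top x+b)$ with $\|\beta\|=1$, and put $s=t\beta^\top v$ and $z=s+b$. Uniformly over rules,
$$\mathcal V(Q,d)=2\pi_1\pi_2\big[\Phi\{(z+s)/\sqrt2\}-\Phi(z)\big]+o(1).$$
The bracket vanishes at $z=\pm\infty$ and is positive for very negative $z$. Its supremum over $z$ is therefore attained, and is strictly increasing in $s$. So for large $p$, the regret is at least $\kappa$ unless $\beta^\top v>0.9$.

At most one $v\in\mathcal U$ satisfies this inequality for a given $\beta$. The calibrating laws have pairwise divergences at most $4mt^2$. Fano's inequality completes the proof when $m\le\kappa p$. ∎
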